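# A short proof of the rate of convergence of an importance sampling quantile estimate

Claude

*Autonomous unpublished manuscript*

**Abstract** Kohler, Krzyżak, Tent and Walk (2018) showed that a quantile of $m(X)$, where $X$ has a known density, can be estimated from $n$ evaluations of $m$ with an error of order $\log^{1.5}(n)/n$. They assume that $m(X)$ has a continuous density which is positive at the quantile, and that a surrogate approximates $m$ within $\log(n)/\sqrt n$ on a cube which $X$ leaves with probability $O(\sqrt{\log(n)/n})$. A short self-contained proof of this theorem is given. It consists of one lemma, proved by Chebyshev's inequality and applied twice. For the same estimate and under the same assumptions, the proof shows that the error multiplied by $n/\log n$ is bounded in probability.

**Keywords** Nonparametric quantile estimation · Importance sampling · Rate of convergence · Chebyshev's inequality

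## 1 Introduction

Let $X$ be an $\mathbb R^d$-valued random variable with known density $f$, and let $m:\mathbb R^d\to\mathbb R$ be a measurable function whose values are expensive to obtain, as happens when

$$Y=m(X)$$

is the output of a large simulation. Fix $\alpha\in(0,1)$ and write

$$G(y)=\mathbf P\{m(X)\le y\},\qquad q_\alpha=\inf\{y\in\mathbb R: G(y)\ge\alpha\}.$$

The task is to estimate $q_\alpha$ with a budget of $n$ evaluations of $m$. Given independent copies $X_1,\dots,X_n$ of $X$, one can use the sample quantile

$$\bar q_{\alpha,n}=\inf\Big\{y\in\mathbb R:\frac1n\sum_{i=1}^n I_{\{m(X_i)\le y\}}\ge\alpha\Big\},\tag{1}$$

whose error is of order $1/\sqrt n$ if $m(X)$ has a density which is positive and continuous at $q_\alpha$.

Importance sampling was applied to this problem by Glynn (1996). Cannamela et al. (2008) used a cheap approximation of $m$, called a surrogate, for control variates, stratification and importance sampling. Kohler et al. (2018) proposed to locate $q_\alpha$ roughly by (1) and then to sample only where the surrogate is close to this first estimate or is not known to be accurate. Their Theorem 1 states that, under the assumptions listed in the abstract, the resulting estimate has an error of order $\log^{1.5}(n)/n$. Related rates were obtained by Kohler et al. (2014) for a recursive estimate and by Kohler and Tent (2020) for an importance sampling surrogate estimate. We have not compared our argument with the proofs in these two papers. The only proof of the theorem of Kohler et al. (2018) known to us is the original one.

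That proof uses five lemmas. It identifies $q_\alpha$ with a quantile of the new sampling distribution, differentiates the corresponding distribution function and its inverse, and passes to uniform order statistics by the mean value theorem. Its probabilistic inputs are the central limit theorem for sample quantiles and a uniform deviation bound for empirical distribution functions.

In this article we prove the theorem without any of these steps. The estimate is the point where a certain increasing random function crosses the level $\alpha$. Near $q_\alpha$ this function is an unbiased estimate of $G$, and its standard deviation is at most $\rho/(2\sqrt N)$, where $N$ is the sample size and $\rho$ is the probability of the sampled region. It therefore suffices to apply Chebyshev's inequality at the two points $q_\alpha\pm t$. The first estimate is the special case $\rho=1$, so a single lemma handles both stages.

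The ingredients are not new. Bounding a sample quantile through the empirical distribution function at two points is classical (cf., e.g., Serfling 1980, Theorem 2.3.2, or Xia 2019). The variance bound is that of stratified sampling when only one stratum contributes, and appears in Sect. 3.1 of Cannamela et al. (2008) for a surrogate which is an increasing function of the output. The decomposition of $G$ in our Lemma 1 and the inequalities (12) below occur, in slightly different form, in the proofs of Kohler et al. (2018). Our contribution is the observation that these elementary facts already give the whole theorem.

We write $I_A$ for the indicator of $A$, $\lfloor z\rfloor$ for the integer part of $z$, and $\log$ for the natural logarithm. As in Kohler et al. (2018), $U_n=O_{\mathbf P}(r_n)$ means that $\mathbf P\{U_n>c\cdot r_n\}\to0$ for some constant $c>0$.

Section 2 recalls the estimate, Sect. 3 states the results, and Sect. 4 contains the proof of the main inequality.

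## 2 Definition of the estimate

The following is the estimate in Theorem 1 of Kohler et al. (2018). Set

$$n_1=n_2=\lfloor n/3\rfloor,\qquad n_3=n-n_1-n_2,\qquad \beta_n=\frac{\log n}{\sqrt n},$$

and let $K_n=[-l_n,l_n]^d$ with $l_n>0$. The data $\mathcal D_{n_1}=\{(X_i,m(X_i)):1\le i\le n_1\}$ give the first estimate $\bar q_{\alpha,n_1}$. Another $n_2$ evaluations, at fixed design points, give a measurable surrogate $m_n:\mathbb R^d\to\mathbb R$. All we need to know about it is the condition

$$|m_n(x)-m(x)|\le\beta_n\qquad(x\in K_n).\tag{2}$$

With $a_n=\bar q_{\alpha,n_1}-4\beta_n$ and $b_n=\bar q_{\alpha,n_1}+3\beta_n$, partition $\mathbb R^d$ into

$$A_n=\{x\in K_n:m_n(x)<a_n\},\quad B_n=\{x\in K_n:m_n(x)>b_n\},\quad S_n=\mathbb R^d\setminus(A_n\cup B_n).$$

Let $\gamma_1$, $\gamma_2$ and $\rho_n=1-\gamma_1-\gamma_2$ be the integrals of $f$ over $A_n$, $B_n$ and $S_n$, respectively. As in the original theorem, they are assumed to be computed exactly, which requires no further evaluation of $m$.

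Given $\mathcal D_{n_1}$, let $Z_1,\dots,Z_{n_3}$ be independent with density $I_{S_n}\cdot f/\rho_n$. The final estimate is the sample quantile of $m(Z_1),\dots,m(Z_{n_3})$ of level $\bar\alpha=(\alpha-\gamma_1)/\rho_n$. Kohler et al. (2018) denote it by $\bar q_{m(Z),\bar\alpha,n_3}$, and we write $\hat q_n$. Multiplying the inequality which defines this sample quantile by $\rho_n$ and adding $\gamma_1$ gives

$$\hat q_n=\inf\Big\{y\in\mathbb R:\ \gamma_1+\frac{\rho_n}{n_3}\sum_{i=1}^{n_3}I_{\{m(Z_i)\le y\}}\ge\alpha\Big\}.\tag{3}$$

If $\rho_n=0$ or $\bar\alpha\notin(0,1]$, then $\hat q_n$ may be given any real value. Our results do not depend on this choice.

## 3 Main results

We begin with an inequality for finite sample size.

**Theorem 1** *Let $X$ be an $\mathbb R^d$-valued random variable with density $f$, let $m:\mathbb R^d\to\mathbb R$ be measurable, and let $\alpha\in(0,1)$. Assume that there are constants $\lambda,\Lambda,t_0>0$ such that*

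$$\lambda\le\frac{G(y)-\alpha}{y-q_\alpha}\le\Lambda\qquad\text{whenever }0<|y-q_\alpha|\le t_0.\tag{4}$$

*Let $n\ge8$ be such that $7\beta_n\le t_0$ and (2) holds. Then the estimate of Sect. 2 satisfies, for all $0<t\le\beta_n$,*

$$\mathbf P\{|\hat q_n-q_\alpha|>t\}\le\frac{2}{\lambda^2}\left(\frac1{\log^2n}+\frac{\big(12\Lambda\beta_n+\mathbf P\{X\notin K_n\}\big)^2}{n\,t^2}\right).\tag{5}$$

The next result contains Theorem 1 of Kohler et al. (2018). That theorem asserts (8) under stronger assumptions, namely that $g$ is continuous on all of $\mathbb R$ and that (6) holds with $\sqrt{\log n}$ in place of $\log n$.

**Corollary 1** *Let $X$, $m$ and $\alpha$ be as in the first sentence of Theorem 1. Assume that $m(X)$ has a density $g$ which is positive and continuous at $q_\alpha$, that (2) holds for all sufficiently large $n$, and that*

$$\mathbf P\{X\notin K_n\}=O\Big(\frac{\log n}{\sqrt n}\Big).\tag{6}$$

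*Then, for every sequence of positive numbers $\omega_n\to\infty$,*

$$\mathbf P\Big\{|\hat q_n-q_\alpha|>\omega_n\cdot\frac{\log n}{n}\Big\}\to0\qquad(n\to\infty).\tag{7}$$

*In particular,*

$$|\hat q_n-q_\alpha|=O_{\mathbf P}\Big(\frac{\log^{1.5}(n)}{n}\Big).\tag{8}$$

*Proof* Since $G$ is continuous, $G(q_\alpha)=\alpha$. Moreover, $G'(q_\alpha)=g(q_\alpha)>0$, so (4) holds with $\lambda=g(q_\alpha)/2$, $\Lambda=2g(q_\alpha)$ and some $t_0>0$. For large $n$, apply Theorem 1 with

$$t=\min\{\omega_n,\sqrt n\}\cdot\frac{\log n}{n}\le\beta_n .$$

By (6), the right-hand side of (5) is $O\big(1/\log^2n+1/\min\{\omega_n^2,n\}\big)$. This proves (7), and the choice $\omega_n=\sqrt{\log n}$ gives (8). □

*Remark 1* The surrogate enters only through (2). In particular, (7) holds in the setting of Corollary 1 of Kohler et al. (2018), where $m$ is $(p,C)$-smooth with $p>d/2$, $l_n=\log n$, and $m_n$ is a spline quasi-interpolant. There the error of $m_n$ on $K_n$ is $O(l_n^p/n_2^{p/d})$ by their inequality (10), so (2) holds for large $n$, and their tail condition implies (6).

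*Remark 2* The additional factor $\sqrt{\log n}$ in the original rate comes from the uniform deviation bound used in the original proof. Remark 2 of Kohler et al. (2018) already reduces the logarithmic factor for a modified estimate with a shorter interval $[a_n,b_n]$. Assertion (7) concerns the unmodified estimate.

## 4 Proofs

Throughout this section we write $q=q_\alpha$. The following lemma is the only auxiliary result.

**Lemma 1** *Let $t,\varepsilon>0$ and let $A,B,S$ be a partition of $\mathbb R^d$ into measurable, possibly empty, sets such that*

$$G(q-t)\le\alpha-\varepsilon,\qquad G(q+t)\ge\alpha+\varepsilon,\tag{9}$$

$$m\le q-t\ \text{ on }A,\qquad m>q+t\ \text{ on }B.\tag{10}$$

*Set $\gamma=\mathbf P\{X\in A\}$ and $\rho=\mathbf P\{X\in S\}$. Then $\gamma<\alpha<\gamma+\rho$. If $Z_1,\dots,Z_N$ are independent with density $I_S\cdot f/\rho$ and*

$$\hat G(y)=\gamma+\frac\rho N\sum_{i=1}^NI_{\{m(Z_i)\le y\}},\qquad \hat q=\inf\{y\in\mathbb R:\hat G(y)\ge\alpha\},$$

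*then*

$$\mathbf P\{|\hat q-q|>t\}\le\frac{\rho^2}{2N\varepsilon^2}.$$

*Proof* Let $y\in\{q-t,q+t\}$. By (10), the set $\{x:m(x)\le y\}$ contains $A$ and does not meet $B$, so

$$G(y)=\gamma+\mathbf P\{X\in S,\ m(X)\le y\}.$$

Together with (9), this gives $\gamma<\alpha<\gamma+\rho$. It also shows that $\mathbf E\hat G(y)=G(y)$. An indicator has variance at most $1/4$, so Chebyshev's inequality yields

$$\mathbf P\{|\hat G(y)-G(y)|\ge\varepsilon\}\le\frac{\rho^2}{4N\varepsilon^2}.$$

If this event occurs for neither of the two values of $y$, then (9) implies $\hat G(q-t)<\alpha<\hat G(q+t)$. Since $\hat G$ is nondecreasing, it follows that $q-t\le\hat q\le q+t$. □

*Proof of Theorem 1* By (4), condition (9) holds with $\varepsilon=\lambda t$ for every $0<t\le\beta_n$. Furthermore, $n\ge8$ implies $n_1,n_3\ge n/4$.

*In the first step* we consider the event $E_n=\{|\bar q_{\alpha,n_1}-q|\le\beta_n\}$. For $A=B=\emptyset$ and $N=n_1$, the estimate in Lemma 1 is the sample quantile $\bar q_{\alpha,n_1}$. Applying the lemma with $\beta_n$ in place of $t$ gives

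$$\mathbf P\{E_n^c\}\le\frac1{2n_1\lambda^2\beta_n^2}\le\frac2{\lambda^2\log^2n}.\tag{11}$$

*In the second step* we condition on $\mathcal D_{n_1}$ and assume that $E_n$ holds. Then $q-5\beta_n\le a_n\le q-3\beta_n$ and $q+2\beta_n\le b_n\le q+4\beta_n$, so (2) implies

$$\begin{aligned}
m&<q-2\beta_n&&\text{on }A_n,\\
m&>q+\beta_n&&\text{on }B_n,\\
q-6\beta_n\le m&\le q+5\beta_n&&\text{on }S_n\cap K_n.
\end{aligned}\tag{12}$$

The third line and (4) give

$$\rho_n\le G(q+5\beta_n)-G(q-7\beta_n)+\mathbf P\{X\notin K_n\}\le12\Lambda\beta_n+\mathbf P\{X\notin K_n\}.$$

Since $t\le\beta_n$, the first two lines show that the partition $A_n,B_n,S_n$ satisfies (10). Hence, by Lemma 1, we have $\rho_n>0$ and $\bar\alpha\in(0,1)$. By (3), $\hat q_n$ is the estimate of that lemma with $N=n_3$. Therefore, on $E_n$,

$$\mathbf P\{|\hat q_n-q|>t\mid\mathcal D_{n_1}\}\le\frac{\rho_n^2}{2n_3\lambda^2t^2}\le\frac{2\big(12\Lambda\beta_n+\mathbf P\{X\notin K_n\}\big)^2}{\lambda^2\,n\,t^2}.$$

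Integrating over $E_n$ and adding (11) yields (5). □

## 5 Conclusion

The theorem of Kohler et al. (2018) follows from one variance bound used twice. The first use confines the sampling to a region of probability $O(\log(n)/\sqrt n)$, and the second multiplies the usual error $1/\sqrt n$ by this probability. The only property of $G$ that is needed is the linear growth condition (4) at the quantile. As in the original theorem, the accuracy (2) of the surrogate is an assumption, and the effect of computing $\gamma_1$ and $\gamma_2$ numerically is not analyzed. Since the estimate is unchanged, we refer to Sect. 4 of Kohler et al. (2018) for simulations.
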